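# Bayesian Optimization in Polynomial Time: A Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian optimization assume that a non-convex acquisition function can be maximized globally, and the known ways to do this take time exponential in the dimension $d$. We determine how much of the theory survives in polynomial time. The answer depends on the smoothness $\nu$ of the Matérn kernel and changes at $\nu=2$.

For $\nu\le2$, polynomially many linear programs maximize the GP-UCB acquisition function over any polytope, up to a factor $\tilde O(d^{\nu/2})$ in the confidence width. On any box, a polynomial-time algorithm attains regret $\tilde O(\sqrt{dT\gamma_T})$, where $\gamma_T$ is the maximum information gain. This matches the standard bound for algorithms with unlimited computation. For $\nu>2$, the factor grows as $n^{1/2-1/\nu}$ with the number $n$ of observations, and the regret becomes $\tilde O(\sqrt d\,T(\gamma_T/T)^{1/\nu})$. Both exponents are optimal unless NP = RP. For the squared exponential kernel, no polynomial-time maximizer improves on an arbitrary point by a power of $n$ in the worst case.

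## 1 Introduction

Each step of Bayesian optimization is itself a global optimization problem. GP-UCB [16] queries the maximizer of an upper confidence bound, and its analysis needs that maximizer. A fine grid preserves the analysis but has size exponential in the dimension [8]. A local solver is fast but voids the regret bound, as Vakili et al. [17] point out. It has remained open whether the guarantees can be had in time polynomial in both the dimension and the budget.

Existing remedies address other parts of the cost. Sketching accelerates the posterior update [4]. Domain shrinking removes $d$ from the exponent of $T$, but still uses grids of size exponential in $d$ [13]. Mixed-integer solvers find the global maximizer without a polynomial time bound [21]. Additive models make the step tractable by restricting the objective [8].

In this paper, we answer the question for the standard isotropic kernels with arbitrary lengthscales. Consider a point at distance $D$ from the nearest observation. Linearizing the posterior at that observation incurs an error of order $D^{\min(\nu,2)}$. The posterior standard deviation at the point is at least of order $D^\nu$, up to logarithms, in every dimension. For $\nu\le2$, the linearization error is therefore covered by uncertainty that the regret analysis already pays for. For $\nu>2$, the data can reveal an indefinite quadratic term, and this makes the problem hard.

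Our contributions are:

- A polynomial-size candidate set for the acquisition step, computed by linear programming (Theorem 4.1);
- A polynomial-time algorithm with regret $\tilde O(\sqrt d\,T(\gamma_T/T)^{\min(1/2,1/\nu)})$ on every box (Theorem 5.1);
- NP-hardness of improving either exponent when $\nu>2$ (Theorem 5.2); and
- An unconditional lower bound matching the factor $d^{\nu/2}$ for convex domains given by an oracle (Theorem 5.3).

The table shows what polynomial time achieves for three common kernels. *Inflation* is the factor by which the confidence width must grow (Section 3). Logarithms are omitted, and so are powers of $d$ in the last two rows.

| Kernel | Inflation | Regret |
|---|---|---|
| Matérn 3/2 | $d^{3/4}$ | $\sqrt{dT\gamma_T}$ |
| Matérn 5/2 | $n^{1/10}$ | $T^{3/5}\gamma_T^{2/5}$ |
| Squared exponential | $n^{1/2}$ (trivial) | $T$ (trivial) |

Section 2 reviews background and earlier work, and Section 3 states the problem. Section 4 presents the algorithms and Section 5 analyses them. All proofs are in Appendix A.

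## 2 Background and Related Work

### 2.1 Background

Let $k$ be a kernel on $\mathbb R^d$ with $k(x,x)=1$, RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and $|\cdot|$ for the Euclidean norm. An objective with $\|f\|\le1$ is observed through $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$.

After $n$ observations, put $V=I+\sum_{i\le n}\phi(x_i)\otimes\phi(x_i)$ and $\|u\|_*=\|V^{-1/2}u\|\le\|u\|$. The Gaussian process posterior mean and standard deviation are
$$\mu=V^{-1}\sum_i y_i\phi(x_i)=f-V^{-1}f+V^{-1}\sum_i\xi_i\phi(x_i),\qquad \sigma(x)=\|\phi(x)\|_*.\tag{1}$$

The maximum information gain $\gamma_n$ of a domain $\mathcal X$ is the largest value of $\frac12\log\det(I+K)$ over Gram matrices $K$ of $n$ points in $\mathcal X$. With $\sigma_t$ denoting the standard deviation after $t$ observations, every sequence in $\mathcal X$ satisfies [16]
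$$\tfrac13\sum_{t\le n}\sigma_{t-1}^2(x_t)\le\tfrac12\sum_{t\le n}\log\big(1+\sigma^2_{t-1}(x_t)\big)\le\gamma_n.\tag{2}$$

GP-UCB maximizes $\mu+\beta\sigma$. Take $\beta=1+\sqrt{\log\det(I+K)+2\log T}$. With probability $1-1/T$, we have $\|\sum_i\xi_i\phi(x_i)\|_*\le\beta-1$ in all rounds ([1]; see also [5]). By (1), this gives
$$\|\mu\|\le\beta,\qquad |f(x)-\mu(x)|\le\beta\sigma(x)\quad\text{for all }x.\tag{3}$$

### 2.2 Related Work

On a finite domain, regret $\tilde O(\sqrt{T\gamma_T\log|\mathcal X|})$ is attainable [11, 19]. Discretizing a box then gives $\tilde O(\sqrt{dT\gamma_T})$ in exponential time. Kim et al. [10] study inexact acquisition maximization by random grids. Wycoff et al. [20] use the Voronoi diagram of the data as a heuristic source of candidates. Local polynomial models appear in [12, 15], where the aim is statistical.

For linear bandits, Dani et al. [6] observed that maximizing an upper confidence bound can be NP-hard, and that $2d$ linear programs suffice at the price of a factor $\sqrt d$. We use this device. Lower bounds on $\sigma$ in terms of the distance to the data are classical in fixed dimension [14]. Ha et al. [7] bound the variance reduction far from the data by a sum of squared kernel values. We apply that estimate to the high-frequency part of the kernel, which gives constants independent of $d$.

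## 3 Problem Setup

**The acquisition problem.** We are given a rational polytope $\mathcal X$, $n\ge1$ observations and a number $\beta\ge\|\mu\|$. A point $\hat x\in\mathcal X$ has *inflation* $F$ if
$$\mu(\hat x)+F\beta\sigma(\hat x)\ \ge\ \max_{x\in\mathcal X}\ \mu(x)+\beta\sigma(x).$$

This is the notion of accuracy that the regret analysis uses. Under (3), such a point satisfies
$$\max_{\mathcal X}f-f(\hat x)\le(F+1)\beta\sigma(\hat x),\tag{4}$$
so the usual regret bound of GP-UCB is multiplied by $(F+1)/2$.

Inflation $1$ is out of reach. With a single zero observation at the origin, it amounts to maximizing $|x|$ over a polytope, which is NP-hard [2]. At the other extreme, every point has inflation $3\sqrt{n+1}$, because $|\mu|\le\beta$ and $(n+1)^{-1/2}\le\sigma\le1$.

**The regret problem.** We are given a box $\mathcal X$ and a budget $T$. We wish to minimize
$$R_T=\sum_{t\le T}\big(\max_{\mathcal X}f-f(x_t)\big)$$
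by any algorithm, whether or not it uses an acquisition function.

In both problems, *polynomial time* means polynomial in $d$, in $n$ or $T$, and in the bit length of the input.

## 4 Proposed Approach

We work under two assumptions on the kernel.

**Assumption 4.1.** *For a positive random variable $\tau$, $k(x,x')=\mathbb E\,e^{-\tau|x-x'|^2/2}$. Put $\rho(h)=\Pr(\tau\ge h^{-2})$. Either $c\,h^{2\nu}\le\rho(h)\le Ch^{2\nu}$ on $(0,1]$ for some $\nu\in(0,\infty)$, or all moments of $\tau$ are finite, in which case we set $\nu=\infty$.*

The Matérn kernel of smoothness $\nu$ has $\tau=\nu/\mathrm{Gamma}(\nu,1)$ and satisfies the first condition. The squared exponential and rational quadratic kernels have $\nu=\infty$. Lengthscales, including a separate one for each coordinate, are absorbed into $\mathcal X$ by rescaling.

**Assumption 4.2.** *The kernel and its derivatives of any fixed order, when they exist, can be evaluated to $b$ bits in time polynomial in $b$.*

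These kernels all satisfy Assumption 4.2. Throughout, $c$ and $C$ are positive constants that depend on the law of $\tau$ and on fixed exponents, but never on $d$, $\mathcal X$, $n$ or $T$. For finite $\nu$ we put
$$s=\min(\nu,2),\qquad\theta=\tfrac12\left(1-\tfrac s\nu\right)=\max\left(0,\tfrac12-\tfrac1\nu\right).$$

### 4.1 Proposed Candidate Strategy

Let $q=0$ if $\nu\le1$ and $q=1$ otherwise. Let $\psi_z(x)$ be the Taylor polynomial of $\phi$ at $z$ of degree $q$. Then $\langle\mu,\psi_z(x)\rangle$ is the Taylor polynomial of $\mu$.

Let $\Sigma_z$ be the posterior covariance of $(f(z),\nabla f(z))$, and put $S_z(x)=\Sigma_z^{1/2}(1,x-z)$. If $q=0$, keep only the first entry of each vector. The map $S_z$ is affine, takes values in $\mathbb R^m$ with $m=1+qd$, and satisfies $|S_z(x)|=\|\psi_z(x)\|_*$.

Our first result compares the error of this model with the posterior standard deviation.

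**Proposition 4.1.** *Let $\nu<\infty$, $N=n+2$, $L=\log N$ and $\Lambda=L^{3/2}N^\theta$. Let $D(x)=\min_i|x-x_i|$. For all $x,z\in\mathbb R^d$:*

*(i) $\|\phi(x)-\psi_z(x)\|\le C\sqrt L\,\big(|x-z|^s+N^{-1/2}\big)$;*

*(ii) $\sqrt L\,\big(\min(1,D(x))^s+N^{-1/2}\big)\le C\Lambda\,\sigma(x)$.*

**Derivation of the candidate set.** On the Voronoi cell
$$P_i=\{x\in\mathcal X:|x-x_i|\le|x-x_j|\text{ for all }j\}$$
we have $D(x)=|x-x_i|$, so (i) and (ii) combine. A point of $P_i$ can be attractive because its linearized mean is large, because $|x-x_i|$ is large, or because $|S_{x_i}(x)|$ is large. We guess the largest coordinate of each of these two vectors, together with its size, and maximize the mean subject to the guesses.

Let $\mathcal G=\{0,\eta,2\eta,4\eta,\dots,1\}$, where $\eta$ is the largest power of two not exceeding $(d+1)^{-1/2}N^{-1/\min(s,1)}$.

> **Algorithm 1: Candidate set**
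>
> For each $i\le n$, each pair of signed coordinate vectors $u\in\mathbb R^d$ and $e\in\mathbb R^m$, and each $r,v\in\mathcal G$, solve the linear program
> $$\max\ \langle\mu,\psi_{x_i}(x)\rangle\quad\text{subject to}\quad x\in P_i,\quad u\cdot(x-x_i)\ge r,\quad e\cdot S_{x_i}(x)\ge v.$$
> Return the set $\mathcal C$ containing one maximizer of each feasible program.

**Theorem 4.1.** *Let $\nu<\infty$ and $F=Cd^{s/2}L^{3/2}N^\theta$. Algorithm 1 solves $O(nd^2\log^2(dN))$ linear programs. For every $x\in\mathcal X$ there is $\hat x\in\mathcal C$ with*
$$\sigma(x)\le F\sigma(\hat x),\qquad\mu(x)\le\mu(\hat x)+F\|\mu\|\,\sigma(\hat x).$$
*In particular, the maximizer of $\mu+2F\beta\sigma$ over $\mathcal C$ has inflation $2F$.*

For $\nu\le2$, GP-UCB therefore runs in polynomial time, with its regret bound multiplied by $\tilde O(d^{\nu/2})$.

### 4.2 Proposed Elimination Strategy

To reach the rate $\sqrt{dT\gamma_T}$, we use phased elimination, as in [11], on a fixed partition. Here and in Proposition 5.1 and Theorem 5.1, $N=T+2$ and $L=\log N$.

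**Partitioning the box.** Let $a_1,\dots,a_d>0$ be the side lengths, and let $G(u)=(2/u)\arctan(u/2)$. By bisection, find $h>0$ with
$$\frac1{4T}\le\prod_jG(a_j/h)\le\frac1{2T}.\tag{5}$$
Cut side $j$ into $\max(1,\lfloor a_j/(\pi h)\rfloor)$ equal parts. On a cell with centre $z$, put $\psi=\psi_z$. A boundary point is treated as a separate copy in each cell that contains it.

**Choosing the queries.** We maximize the absolute value of a linearized, centred posterior sample. The maximum also supplies the confidence width. Confidence widths based on Gaussian suprema were used for linear bandits in [9].

> **Algorithm 2: Polynomial-time elimination**
>
> The active set $\mathcal A$ consists of one polytope per cell, initially the whole cell. Run phases of length $n=1,2,4,\dots$ until $T$ queries have been made. In each phase:
>
> 1. Discard earlier data, so that $V=I$.
> 2. For $t=1,\dots,n$, draw $J=\lceil3\log_2N\rceil$ independent centred Gaussian processes $Z$ with covariance $\langle\psi(x),V^{-1}\psi(x')\rangle$. Let $M_t$ be the largest value of $|Z(x)|$ over these draws and over $x\in\mathcal A$. Query a point $x_t$ attaining it, and update $V$.
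> 3. Compute $\mu$ and $w=7\sqrt L\,\min_tM_t$.
> 4. Keep the points of $\mathcal A$ with $\langle\mu,\psi(x)\rangle\ge\max_{\mathcal A}\langle\mu,\psi\rangle-2w$.

Each $Z$ is affine on each cell, and step 4 adds one linear constraint per cell. All maximizations are therefore linear programs.

## 5 Theoretical Analysis

We first show that the partition is small and that its resolution is controlled by the information gain.

**Proposition 5.1.** *Let $\nu<\infty$. The partition has at most $4T$ cells, each of diameter at most $Ch\sqrt L$. Moreover, $\min(1,h)^{2\nu}\le C\gamma_T/T$.*

This yields the regret bound.

**Theorem 5.1.** *Let $\nu<\infty$. Algorithm 2 runs in polynomial time. For every box and every $f$ with $\|f\|\le1$, with probability at least $1-1/T$,*
$$R_T\le C\sqrt d\,L^{5/2}\;T\left(\frac{\gamma_T}T\right)^{\min(1/2,\,1/\nu)}.$$

Next, we show that the losses for $\nu>2$ cannot be avoided.

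**Theorem 5.2.** *Let $2<\nu\le\infty$, and fix $A\ge0$, $\delta>0$ and $g\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm achieves either of the following with probability $2/3$:*

*(a) inflation $d^An^{1/2-1/\nu-\delta}$ for every acquisition problem on a cube;*

*(b) $R_T\le d^AT^{1-(1-g)/\nu-\delta}$ for every $\|f\|\le1$, on every cube and horizon with $\gamma_T\le T^g$.*

When $\gamma_T\le T^g$ and $2<\nu<\infty$, Theorem 5.1 gives $\tilde O(\sqrt d\,T^{1-(1-g)/\nu})$. Part (b) thus matches it at every polynomial growth rate of the information gain. With unlimited computation the exponent is $1-(1-g)/2$, which is strictly smaller.

Finally, Algorithm 1 applies to any compact convex $\mathcal X$, given an oracle that maximizes a linear function over the intersection of $\mathcal X$ with a polyhedron, or reports that the intersection is empty. In this generality its power of $d$ is optimal.

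**Theorem 5.3.** *Let $\nu\le2$ and $\delta>0$. No randomized algorithm making polynomially many oracle calls achieves inflation $d^{\nu/2-\delta}$ with probability $2/3$ on all compact convex domains, even when $n=d^4$.*

**Discussion.** The hard instances of Theorem 5.2 have polynomially long lengthscales. Proposition 5.1 shows that this is the relevant regime. If $\gamma_T/T$ is polynomially small in $d$, then all but $O(\log T)$ sides of the box are polynomially short. So long lengthscales are present whenever a bound of the form $\sqrt{dT\gamma_T}$ is informative at a polynomial budget.

Our results are worst-case over the RKHS ball. They do not address objectives drawn from the prior. We have not optimized the logarithms or the degree of the running time.

## 6 Conclusion

For Matérn smoothness at most two, the standard regret guarantee of Bayesian optimization on a box is attainable in polynomial time, up to logarithms. Above two it is not, unless NP = RP, and we have identified the exact exponent that is lost. The same threshold governs the maximization of the GP-UCB acquisition function.

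## A Proofs of the Propositions and Theorems

### A.1 Background

Integrating the tail in Assumption 4.1 shows that $\mathbb E\tau^p<\infty$ for $0\le p<\nu$. For finite $\nu$, it gives $\mathbb E\tau^p\le 1+C/(\nu-p)$.

**Lemma A.1 (Taylor remainder).** *Let $j\ge0$ be an integer, and let $p\in[j,j+1]$ with $p<\nu$. The Taylor polynomial of $\phi$ at $z$ of degree $j$ exists. It differs from $\phi(x)$ by at most $C_j\sqrt{\mathbb E\tau^p}\,|x-z|^p$ in $\mathcal H$.*

*Proof.* Let $\omega=\sqrt\tau\,\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of $\tau$. Then $k(x,x')=\mathbb E\,e^{i\omega\cdot(x-x')}$, so $\phi(x)\mapsto e^{i\omega\cdot x}$ extends to an isometry into $L^2$. Since $\mathbb E|\omega|^{2j}<\infty$, the derivatives up to order $j$ exist by dominated convergence. For real $t$,
$$\Big|e^{it}-\sum_{l\le j}\frac{(it)^l}{l!}\Big|\le2\min(|t|^j,|t|^{j+1})\le2|t|^p.$$
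Take $t=\omega\cdot(x-z)$. It is distributed as $\sqrt\tau\,|x-z|\,\zeta_1$, and the bound follows. ∎

**Lemma A.2 (Variance floor).** *For all $h>0$ and all $x$,*
$$\sigma^2(x)\ge\rho(h)\Big(1-\sum_ie^{-|x-x_i|^2/h^2}\Big).$$

*Proof.* Let $k_h(x,x')=\mathbb E[e^{-\tau|x-x'|^2/2};\ \tau\ge h^{-2}]$. Both $k_h$ and $k-k_h$ are positive semidefinite. The formula
$$\sigma^2(x)=\min_{a\in\mathbb R^n}\Big\|\phi(x)-\sum_ia_i\phi(x_i)\Big\|^2+|a|^2$$
shows that replacing $k$ by $k_h$ cannot increase the posterior variance. Let $K_h$ be the Gram matrix of $k_h$, and let $\mathbf k=(k_h(x,x_i))_i$. Then
$$\sigma^2(x)\ge\rho(h)-\mathbf k^\top(K_h+I)^{-1}\mathbf k\ge\rho(h)-|\mathbf k|^2.$$
Finally, $0\le k_h(x,x_i)\le\rho(h)e^{-|x-x_i|^2/(2h^2)}$ and $\rho(h)\le1$. ∎

**Lemma A.3 (Small domains).** *If $\mathcal X$ lies in the ball of radius $r$ about the origin and $0<p<\nu$, then*
$$\gamma_n\le(d+1)^{\lfloor p\rfloor}\log(1+n)+Cnr^{2p}.$$

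*Proof.* We use the splitting argument of [18]. Let $U\subset\mathcal H$ be spanned by the partial derivatives of $\phi$ at $0$ of order at most $\lfloor p\rfloor$. Its dimension is at most $(d+1)^{\lfloor p\rfloor}$. Projecting the features onto $U$ and $U^\perp$ gives $K=K_U+K_\perp$. Concavity of $\log\det$ gives
$$\log\det(I+K)\le\log\det(I+K_U)+\operatorname{tr}K_\perp.$$
The matrix $K_U$ has rank at most $\dim U$ and norm at most $n$. By Lemma A.1, $\operatorname{tr}K_\perp\le Cnr^{2p}$. ∎

### A.2 Proof of Proposition 4.1

*Part (i).* Apply Lemma A.1 with $j=q$ and $p=s-(s-q)/L$. Since $0<s-q\le1$ and $L\ge1$, we have $p\in[q,s)$ and $\mathbb E\tau^p\le CL$.

Put $r_0=N^{-1/(2s)}$. For $r\ge r_0$,
$$r^p\le r^sN^{(s-q)/(2sL)}\le\sqrt e\,r^s.$$
For $r<r_0$, we have $r^p\le r_0^p\le\sqrt e\,N^{-1/2}$. Taking $r=|x-z|$ proves (i).

*Part (ii).* Since $V\preceq NI$, we have $\sigma(x)\ge N^{-1/2}$. Let $D=\min(1,D(x))$. We may assume $D>0$. Take $h=D/\sqrt{2L}\le1$ in Lemma A.2. The sum there is at most $nN^{-2}\le1/2$, so
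$$\sigma(x)\ge c\,(D/\sqrt L)^\nu.\tag{6}$$
Therefore
$$D^s\le CL^{s/2}\sigma(x)^{s/\nu}=CL^{s/2}\,\sigma(x)\,\sigma(x)^{-2\theta}\le CLN^\theta\sigma(x).$$
Adding $N^{-1/2}\le\sigma(x)$ and multiplying by $\sqrt L$ proves (ii). ∎

### A.3 Proof of Theorem 4.1

The number of programs is $n\cdot2d\cdot2m\cdot|\mathcal G|^2$, and $|\mathcal G|=O(\log(dN))$.

Fix $x\in P_i$, and write $\psi=\psi_{x_i}$ and $S=S_{x_i}$. Choose $u$ and $e$ such that
$$u\cdot(x-x_i)\ge D(x)/\sqrt d,\qquad e\cdot S(x)\ge|S(x)|/\sqrt m.$$
Let $r$ and $v$ be the largest elements of $\mathcal G$ for which $x$ is feasible. Let $\hat x\in\mathcal C$ solve this program, and put $\hat\sigma=\sigma(\hat x)$. Because $\hat x\in P_i$,
$$D(\hat x)=|\hat x-x_i|\ge r.$$

**Case 1: $D(x)>1$ or $D(\hat x)>1$.** If $D(x)>1$, then $r\ge1/(2\sqrt d)$. In either event, $D(\hat x)\ge1/(2\sqrt d)$. Proposition 4.1(ii) then gives $1\le Cd^{s/2}\Lambda\hat\sigma$. Both claims follow, since $\sigma(x)\le1$ and $\mu(x)-\mu(\hat x)\le2\|\mu\|$.

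**Case 2: $D(x)\le1$ and $D(\hat x)\le1$.** By the maximality of $r$,
$$D(x)\le\sqrt d\,(2r+\eta)\le2\sqrt d\,D(\hat x)+N^{-1/(2s)}.$$
Let $\varepsilon=\|\phi(x)-\psi(x)\|$ and $\hat\varepsilon=\|\phi(\hat x)-\psi(\hat x)\|$. Apply Proposition 4.1(i) at both points, and then part (ii) at $\hat x$. This gives
$$\hat\varepsilon\le C\Lambda\hat\sigma,\qquad\varepsilon\le Cd^{s/2}\Lambda\hat\sigma.$$
The optimality of $\hat x$ gives $\langle\mu,\psi(x)\rangle\le\langle\mu,\psi(\hat x)\rangle$. Hence $\mu(x)\le\mu(\hat x)+\|\mu\|(\varepsilon+\hat\varepsilon)$, which is the claim for $\mu$.

For $\sigma$, the feasibility of $\hat x$ gives
$$v\le|S(\hat x)|\le\hat\sigma+\hat\varepsilon\le C\Lambda\hat\sigma.$$
If $v=1$, then $\sigma(x)\le v$ and we are done. Otherwise, the maximality of $v$ gives $|S(x)|\le\sqrt m(2v+\eta)$, and so
$$\sigma(x)\le|S(x)|+\varepsilon\le2\sqrt m\,v+N^{-1/2}+\varepsilon\le Cd^{s/2}\Lambda\hat\sigma.$$
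The last step uses $\sqrt m\le\sqrt2\,d^{s/2}$, which holds because $m=1$ unless $s>1$.

Finally, apply the two inequalities to a maximizer $x$ of $\mu+\beta\sigma$. Since $\|\mu\|\le\beta$, they give $\mu(x)+\beta\sigma(x)\le\mu(\hat x)+2F\beta\hat\sigma$. ∎

### A.4 Proof of Proposition 5.1

Put $u_j=a_j/h$. Since $G(u)\le\min(1,\pi/u)$, side $j$ is cut into at most $1/G(u_j)$ parts. By (5), there are at most $4T$ cells.

The function $G$ is strictly decreasing, and $G(u)=1-u^2/12+O(u^4)$ near zero. Hence $\min(u,1)^2\le C\log(1/G(u))$ for all $u>0$. Side $j$ of a cell has length at most $2\pi h\min(u_j,1)$. By (5), the squared diameter is at most $Ch^2\log(4T)$.

Now let $x$ be uniform on the box. For any $z\in\mathbb R^d$,
$$\mathbb E\,e^{-|x-z|^2/h^2}\le\prod_j\mathbb E\,\frac1{1+(x_j-z_j)^2/h^2}\le\prod_jG(u_j)\le\frac1{2T},$$
because each factor is largest when $z_j$ is the midpoint of side $j$. By Lemma A.2, after any $n\le T$ observations some point of the box has $\sigma^2\ge\rho(h)/2$. Choosing such a point $T$ times and using (2) gives
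$$\gamma_T\ge T\rho(h)/6\ge cT\min(1,h)^{2\nu}.\qquad∎$$

### A.5 Proof of Theorem 5.1

Each draw of $Z$ is a Gaussian vector of dimension at most $4T(d+1)$. Each linear program has $2d+O(\log T)$ constraints. The running time is therefore polynomial.

If $h>1$, then $\gamma_T\ge cT$, and the bound follows from $R_T\le2T$. Assume $h\le1$. Since $c/T\le\gamma_T/T\le1$, Propositions 4.1(i) and 5.1 give
$$\varepsilon:=\sup_x\|\phi(x)-\psi(x)\|\le CL^{3/2}(\gamma_T/T)^{s/(2\nu)}.\tag{7}$$

Consider a completed phase of length $n$. Let $V_t$ be the operator after $t$ of its rounds. Let $W_t$ be the conditional median of $\sup_{\mathcal A}|Z|$ for one draw in round $t$, and let $v_t$ be the largest standard deviation of $Z$ on $\mathcal A$ in that round. The median of $|\mathcal N(0,1)|$ exceeds $2/3$, so $v_t\le\frac32W_t$.

**The width is small.** On a cell with centre $z$, a draw can be written as $Z(x)=\zeta\cdot S_z(x)$ with $\zeta\sim\mathcal N(0,I_m)$. We have $|\zeta|\le\sqrt m+5\sqrt L$ except with probability $N^{-12}$. There are at most $4T^2J\le N^6$ such vectors in the whole run. When all of them satisfy this bound,
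$$M_t\le C\sqrt{dL}\,\big(\sigma_{t-1}(x_t)+\varepsilon\big).$$
Together with (2), this gives
$$w\le C\sqrt d\,L\,\big(\sqrt{\gamma_T/n}+\varepsilon\big).\tag{8}$$

**The width is valid.** Except with probability $T2^{-J}\le N^{-2}$, we have $M_t\ge W_t$ in every round.

Condition on earlier phases and on all draws of $Z$ in this phase. These determine the queries and a round $t$ that minimizes $M_t$. They are independent of this phase's noise. By (1),
$$\langle\mu-f,\psi(x)\rangle=-\langle V_n^{-1}f,\psi(x)\rangle+\Big\langle V_n^{-1}\sum_i\xi_i\phi(x_i),\psi(x)\Big\rangle.$$
On $\mathcal A$, the first term is at most $v_t$ in absolute value. The second is a centred Gaussian process with covariance operator
$$V_n^{-1}(V_n-I)V_n^{-1}\preceq V_{t-1}^{-1}.$$

We use two standard facts about centred Gaussian processes:

- The supremum of the absolute value increases stochastically with the covariance (Anderson's inequality).
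- It exceeds its median by more than $b$ times the largest standard deviation with probability at most $e^{-b^2/2}$ (Gaussian concentration).

Taking $b=3\sqrt L$, we obtain, except with probability $N^{-4}$,
$$\sup_{\mathcal A}|\langle\mu-f,\psi\rangle|\le v_t+W_t+3\sqrt L\,v_t\le7\sqrt L\,W_t\le w.\tag{9}$$
Over all phases, the total failure probability is at most $N^{-6}+N^{-2}+N^{-3}\le1/T$.

**Summing the regret.** By (9) and induction, a maximizer of $\langle f,\psi\rangle$ is never eliminated. Every survivor of the phase is within $4w$ of it in the value of $\langle f,\psi\rangle$. So each of the at most $2n$ queries in the next phase has regret at most $4w+2\varepsilon$.

The phase lengths grow geometrically, and those of completed phases sum to at most $T$. By (8),
$$R_T\le2+C\sqrt d\,L\,\big(\sqrt{T\gamma_T}+T\varepsilon\big).$$
Insert (7), and note that $s/(2\nu)=\min(1/2,1/\nu)$. ∎

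### A.6 Proof of Theorem 5.2

Decreasing $\delta$ only strengthens the claim, so assume $\delta\le1/2-1/\nu$. For part (a), set $g=\delta/2$. Fix $p\in(2,\nu)$ with $1/p\le1/\nu+\delta/2$.

We reduce from Max-Cut on a graph with $d$ vertices and a non-empty edge set $E$, where $d$ is large. Let $T=d^b$, for an integer constant $b$ chosen large enough below.

**The domain.** Let $\mathcal X=[-a,a]^d$. Choose $a$ rational, with $r=a\sqrt d$ within a factor two of $c_0T^{-(1-g)/(2p)}$. For $c_0$ small and $b$ large, Lemma A.3 gives $\gamma_T\le T^g$.

**The objective.** Put $\kappa(t)=\mathbb E[\tau^2e^{-\tau t^2/2}]$, which is finite because $\nu>2$. For $i<j$, the element $\partial_i\partial_j\phi(0)\in\mathcal H$ is the function $x\mapsto x_ix_j\kappa(|x|)$, where subscripts denote coordinates. By the isometry in Lemma A.1, these elements are orthogonal and have squared norm $\kappa(0)$. Hence
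$$f(x)=\frac{\kappa(|x|)\,Q(x)}{2\sqrt{\kappa(0)|E|}},\qquad Q(x)=-\sum_{\{i,j\}\in E}x_ix_j,$$
satisfies $\|f\|=1/2$.

For $z\in[-1,1]^d$, we have $f(az)=\Delta\,Q(z)\,\kappa(|az|)/\kappa(0)$, where
$$\Delta=\frac{a^2}2\sqrt{\frac{\kappa(0)}{|E|}}\ \ge\ c\,d^{-2}\,T^{-(1-g)/p}.$$
Let $\alpha=\min(p-2,1)$. Since $1-e^{-t}\le t^\alpha$ and $\mathbb E\tau^{2+\alpha}<\infty$,
$$0\le1-\kappa(|az|)/\kappa(0)\le Cr^{2\alpha}.$$
Also $|Q(z)|\le d^2$. For $b$ large, it follows that $|f(az)/\Delta-Q(z)|\le1/4$ on $[-1,1]^d$.

**Rounding.** Suppose $f(az)\ge\max_{\mathcal X}f-\Delta$. Then $Q(z)\ge\max Q-3/2$, where the maximum is over $[-1,1]^d$. Since $Q$ is affine in each coordinate, we can round $z$ to a vertex, one coordinate at a time, without decreasing $Q$. At a vertex, $Q$ equals twice the size of the cut minus $|E|$. Distinct values at vertices differ by at least $2$, so the rounded point is a maximum cut.

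It remains to show that either algorithm produces a query $x_t$ with
$$\max_{\mathcal X}f-f(x_t)\le Cd^A\,T^{-(1-g)/p-\delta/4}.\tag{10}$$
For $b\ge4(A+3)/\delta$ and $d$ large, the right side is below $\Delta$. Rounding all $T$ queries and keeping the best cut then solves Max-Cut in randomized polynomial time.

**Part (b).** Simulate the noisy observations of $f$ and run the algorithm. With probability $2/3$, its best query has regret at most
$$R_T/T\le d^AT^{-(1-g)/\nu-\delta}.$$
This implies (10).

**Part (a).** Start from $x_1=0$ and run GP-UCB with $\beta=1$, using the assumed algorithm for each acquisition step. As labels, use $f(x_t)$ rounded to within $1/(2T)$.

The rounding errors play the role of the $\xi_i$ in (1), and $\|\sum_i\xi_i\phi(x_i)\|_*\le1/2$. Since $\|f\|=1/2$, (3) holds with $\beta=1$. Every call is therefore a valid instance.

Repeat each call $O(\log T)$ times and keep the point with the largest inflated acquisition value. With probability $2/3$, all queries after the first then have inflation $d^AT^{1/2-1/\nu-\delta}$. By (2) and (4), one of them has regret at most
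$$Cd^AT^{1/2-1/\nu-\delta}\sqrt{\gamma_T/T}\le Cd^AT^{-1/\nu-3\delta/4}\le Cd^AT^{-1/p-\delta/4}.$$
This implies (10). ∎

### A.7 Proof of Theorem 5.3

We use the hidden spike construction from lower bounds for the diameter of a convex body [3]. Assume $\delta\le\nu/2$, and put $p=\nu-\delta$ and $\alpha=\delta/(4\nu)$.

Let $B$ be the ball of radius $r=d^{-1/2}$ about the origin. Choose $n=d^4$ points of $B$ in turn, each maximizing the current posterior variance. Set all labels to zero and $\beta=1$. By (2) and Lemma A.3,
$$\max_B\sigma^2\le3\gamma_n/n\le Cd^{-p},$$
where $\gamma_n$ refers to $B$.

Let $u$ be a uniformly random unit vector, let $R=d^{-\alpha}$, and let $\mathcal X_u=\operatorname{conv}(B\cup\{Ru\})$. For large $d$, the point $Ru$ is at distance at least $R/2$ from the data. By (6), $\sigma(Ru)\ge c\,d^{-\delta/4}/\log d$. Every point of $B$ therefore needs inflation at least
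$$c\,d^{\nu/2-3\delta/4}/\log d>d^{\nu/2-\delta}.$$

Run the algorithm with the oracle for $B$. This run is independent of $u$. For each call, consider the points of the queried polyhedron that are strictly better than the answer, or the whole polyhedron if the answer is "empty". This set is convex and disjoint from $B$. It therefore lies in a halfspace $\{v\cdot x\ge r\}$ with $|v|=1$. If the output is outside $B$, it also lies in such a halfspace.

For each of these polynomially many vectors $v$,
$$\Pr(Ru\cdot v\ge r)\le e^{-d(r/R)^2/2}=e^{-d^{2\alpha}/2}.$$
With probability $1-o(1)$, none of these events occurs. Then $\mathcal X_u\cap\{v\cdot x\ge r\}\subset B$ for each $v$, so every answer is also valid for $\mathcal X_u$.

Let the oracle for $\mathcal X_u$ give the answer for $B$ whenever that answer is valid. The two runs then coincide. The output is either outside $\mathcal X_u$ or inside $B$, and the algorithm fails in both cases. ∎

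## B Further Details of Numerical Precision

All posterior quantities are computed from kernel derivatives and $(K+I)^{-1}$, whose condition number is at most $N$. They can therefore be approximated to polynomially many bits in polynomial time. We round them before forming each linear program, so the programs are rational and of polynomial size.

The proof of Theorem 4.1 uses the accuracy of the affine models only within distance one of $x_i$. There it tolerates an additional error of $N^{-1/2}$ in $S_{x_i}$ and of $\beta N^{-1/2}$ in the objective. Such errors change the inflation by a constant factor.

In Algorithm 2, errors of at most $1/T$ in the values of $Z$ and $\langle\mu,\psi\rangle$ are absorbed by adding $C\sqrt L/T$ to $w$. This adds $O(\sqrt L)$ to the regret.

Theorems 4.1 and 5.1 thus hold in the same bit model of computation as Theorem 5.2.
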